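# The Memory Needed for Prediction after a Change of Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real number is predicted digit by digit in base $b$, while its regularities belong to its expansion in a multiplicatively independent base $a$. We study methods that read the digits once and retain $o(t)$ bits after $t$ digits. For every real number and every computable method of this kind, the efficiency $L$ and the Kolmogorov complexity $K$ of the first $n$ digits satisfy $K/n\le s(1-L)+o(1)$, where $s\le1$ is the local entropy of the $a$-ary expansion. If the $a$-ary digits form a stationary ergodic process of positive entropy, then any method with sublinear memory, computable or not, almost surely fails to win at an exponential rate in base $b$. Linear memory suffices to win at the maximal rate. This extends the normality theorems of Cassels, Schmidt, Host, and Hochman–Shmerkin from finite automata to the largest possible order of memory. For nonstationary sources that produce information steadily, the efficiencies of two sublinear-memory methods, one in each base, are shown to add up asymptotically to at most the redundancy of the source.

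## 1. Introduction

Ryabko [17] proposed to compare classes of prediction methods according to the machines that realize them. He bounded the efficiency of Turing machines by Kolmogorov complexity, and showed that the numbers predictable with efficiency $\alpha$ form a set of Hausdorff dimension $1-\alpha$. He also constructed a method that is asymptotically no worse than any finite automaton. However, neither this dimension nor the stationary ergodic processes separate the two classes, since automata already attain the dimension and approach the entropy bound. It remains to ask what resources are really needed to exploit the regularities of a simple source. We answer this question for memory, when the source is stationary in one base and is observed in another.

Throughout, $a,b\ge2$ are multiplicatively independent integers, that is, $a^i\ne b^j$ for all $i,j\ge1$. *Logarithms are to base $a$*, and entropy and Kolmogorov complexity $K$ are measured in $a$-ary digits. The $a$-ary digits of $x\in[0,1)$ are $x_1,x_2,\dots$, and $x^{(n)}=x_1\cdots x_n$.

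As in [17], we use Kelly's game [10]. A method $J$ in base $c$ starts with capital 1. Before each $c$-ary digit of $x$ it divides its capital into $c$ positive stakes. The stake on the digit that appears is multiplied by $c$, and the others are lost. Let $W_J(x,n)$ be the capital after $\lfloor n/\log c\rfloor$ digits, when $x$ is known to accuracy about $a^{-n}$. The *efficiency* is

$$L_J(x,n)=n^{-1}\log W_J(x,n)\le1 .$$

The method has *memory* $M(t)$ if after $t$ digits it is in one of at most $2^{M(t)}$ states. Its stakes depend on $t$ and the state. Its next state depends on $t$, the state, and the next digit. These functions are arbitrary. The memory is *sublinear* if $M(t)=o(t)$. Every method can be realized with linear memory, by storing the digits. We call $J$ a *Turing method* if its stakes are rational and computable from the digits read.

For Turing methods, Ryabko's inequality [17, (3)] gives

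$$K(x^{(n)})/n\le 1-L_J(x,n)+o(1). \tag{1}$$

Our main result (Theorem 1) is that a Turing method in base $b$ with sublinear memory satisfies, for every $x$,

$$K(x^{(n)})/n\le s(x)\,\bigl(1-L_J(x,n)\bigr)+o(1). \tag{2}$$

Here $s(x)\le1$ is the growth exponent of the number of words needed to cover almost all positions of the $a$-ary expansion. For a typical realization of a stationary ergodic process, both $s(x)$ and the limit of $K(x^{(n)})/n$ equal the entropy. If the entropy is positive, (2) leaves no room for a positive efficiency.

As an illustration, let $x$ be a random point of the Cantor set, with independent equiprobable ternary digits 0 and 2. Table I gives the supremum of the asymptotic efficiencies attainable with probability 1. Here $0.369\approx1-\log_32$.

**Table I.** Prediction of a random point of the Cantor set

| Digits observed | Finite automata | Sublinear memory | Linear memory |
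|---|---|---|---|
| Ternary | 0.369 | 0.369 | 0.369 |
| Binary | 0 (by [4, 18, 19]) | 0 (Theorem 3) | 0.369 |

Earlier results concern the two ends of this scale. Kolmogorov complexity rates and polynomial-time dimension do not depend on the base [21, 6], while predictability by automata does; see [14]. Cassels [4] and Schmidt [18] proved that almost every point of the Cantor set is normal in base 2. Host [9] proved the corresponding statement for all ergodic processes of positive entropy and coprime bases. Lindenstrauss [11] weakened the condition on the bases, and Hochman and Shmerkin [8] reached all independent pairs. By Schnorr and Stimm [19], normality means that no finite automaton wins at an exponential rate. These normality statements are therefore the bounded-memory case of Theorem 3. Quantitative work on the Cantor measure, such as [1], concerns blocks of logarithmic length. Fourier estimates there depend on the ternary digits of $2^n$, about which little is known.

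Theorem 4 is related to Furstenberg's intersection conjecture, proved by Shmerkin [20] and Wu [23] and extended to several bases by Corso and Shmerkin [5]. Those results say that the codimensions of closed invariant sets in independent bases add up, in the sense of an upper bound for the dimension of their intersection. Theorem 4 replaces invariance by sublinear memory, at the price of a steadiness assumption on the source.

Several ideas in the proof are borrowed. The growth of entropy under convolution goes back to Lindenstrauss, Meiri, and Peres [12]. Lemma 1 adapts Hochman's multiscale use of the Berry–Esseen theorem [7] to dependent summands, and the plan of playing entropy growth against a separation property is also his. The resampling in Lemma 2 is in the spirit of the entropy form of the Balog–Szemerédi–Gowers lemma [22]. Lemma 3 follows Mahler's application [13] of Ridout's theorem [15]. Combining them allows us to treat blocks of length proportional to $n$. Because Ridout's theorem is ineffective, we obtain no rate for the terms $o(1)$.

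Section 2 proves two entropy inequalities. Section 3 derives (2) and a bound for Hausdorff dimension. Section 4 treats random processes.

## 2. The Entropy of Two Expansions

Fix a sufficiently small $\delta>0$, put $D=1/\delta$, and fix an integer $\ell\ge\delta^{-2}$. Constants in $O(\cdot)$ depend only on $a,b$. The letter $C$ denotes constants that may also depend on $\delta,\ell$. We write $H$ for entropy, $I$ for mutual information, and $\|\cdot\|$ for the distance to the nearest integer.

Identify the $a$-ary words of length $m$ with the group $\mathbb T_m=a^{-m}\mathbb Z/\mathbb Z$. Digits beyond the $m$th are zero. For a random $y\in\mathbb T_m$ and a discrete random variable $U$, define

$$i_k(y|U)=-\log P\bigl(y^{(k+\ell)}\mid y^{(k)},U\bigr),\qquad 
\Lambda_\theta(y|U)=\sum_{k=0}^{m-\ell}P\{i_k(y|U)\ge\theta\}.$$

The conditional probability is evaluated at the realized values, and $U$ is omitted when it is constant. The *$k$th window* consists of the digits $k+1,\dots,k+\ell$. Thus $\Lambda_D$ counts the windows carrying some information, and $\Lambda_{\ell-D}$ counts those carrying almost the maximal amount.

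We need four elementary facts. A likelihood ratio has mean at most 1, so

$$P\{i_k(y|U,U')>i_k(y|U)+v\}\le a^{-v}. \tag{3}$$

In particular, $E\bigl(i_k(y|U,U')-i_k(y|U)\bigr)^+<2$.

Next, let $\Gamma$ be a set of at most $a^\theta$ words, $\theta\ge0$, determined by $(y^{(k)},U)$. The probability that the window lies in $\Gamma$ and $i_k>\theta+v$ is at most $a^{-v}$. Using this also for the set of all words, we get

$$E\bigl(i_k(y|U)-\theta\bigr)^+\le4+\ell\,P\{k\text{th window}\notin\Gamma\}. \tag{4}$$

By telescoping, $\ell^{-1}\sum_kE\,i_k(y|U)$ lies between $H(y|U)-\ell$ and $H(y|U)$. Hence

$$H(y|U)\ge\Lambda_{\ell-2D}(y|U)-2\delta m. \tag{5}$$

Finally, $i_k\le D+s\ell\,\mathbf 1\{i_k\ge D\}+(i_k-s\ell)^+$. So for $0\le s\le1$ and $|\Gamma|\le a^{s\ell}$,

$$H(y|U)\le s\Lambda_D(y|U)+\sum_kP\{k\text{th window}\notin\Gamma\}+O(\delta m)+\ell . \tag{6}$$

The first lemma says that adding many almost independent points turns windows with some information into windows with almost maximal information.

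**Lemma 1.** *There is an even $r$, depending only on $a,\delta,\ell$, with the following property. Let $y_0,\dots,y_r$ be random points of $\mathbb T_m$, and let $y=y_0\pm y_1\pm\dots\pm y_r$ with fixed signs. Put $e=\sum_{j=1}^rI(y_j;y_0,\dots,y_{j-1})$. Then*

$$\Lambda_{\ell-D}(y)\ge\frac1r\sum_{j=1}^r\Lambda_D(y_j)-6\delta m-C(e+1).$$

*Proof.* Take an even $r\ge4a^{4\ell}/\delta^2$, and take $\ell'\ge\ell$ with $ra^{-\ell'}\le1$. Fix $k$ with $\ell\le k\le m-\ell$. Let $\xi_j\in[0,1)$ be the number formed by the digits $k+1,\dots,k+\ell'$ of $y_j$, and let $\nu_j$ be its conditional law given $y_j^{(k)}$. Put $\mathcal F=(y_0,y_1^{(k)},\dots,y_r^{(k)})$.

Let $e_k$ be the expected Kullback–Leibler divergence of the law of $(\xi_1,\dots,\xi_r)$ given $\mathcal F$ from $\nu_1\times\dots\times\nu_r$. Then $e_k=T_{k+\ell'}-T_k$, where

$$T_k=\sum_{j=1}^rH(y_j^{(k)})-H(y_1^{(k)},\dots,y_r^{(k)}\mid y_0).$$

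The chain rule gives $0\le T_k\le e$. Therefore

$$\sum_ke_k\le\ell'e. \tag{7}$$

Let $\pi_j=P\{i_k(y_j)\ge D\mid y_j^{(k)}\}$. The interval of length $a^{-\ell}$ centered at the mean of $\nu_j$ meets at most two $a$-ary intervals of rank $\ell$. So its complement has $\nu_j$-measure at least $\pi_j-2a^{-D}\ge\pi_j-\delta$. If $\pi_j>2\delta$, the variance of $\nu_j$ is thus at least $\delta a^{-2\ell}/4$.

Let $\Omega_k$ be the event that $\pi_j>2\delta$ for at least $\delta r$ indices $j$. It is determined by $\mathcal F$. Outside it the average of the $\pi_j$ is at most $3\delta$, and so

$$P(\Omega_k)\ge\frac1r\sum_jP\{i_k(y_j)\ge D\}-3\delta. \tag{8}$$

On $\Omega_k$ the sum $\sigma^2$ of the variances of the $\nu_j$ is at least $a^{2\ell}$.

The event $i_{k-\ell}(y)<\ell-D$ means that $\lfloor a^ky\rfloor$ belongs to a certain nonrandom set $\Xi$. We extend $\Xi$ to $\mathbb Z$ with period $a^k$. It has at most $a^{\ell-D}$ elements in each interval $[ha^\ell,(h+1)a^\ell)$, $h\in\mathbb Z$. Moreover,

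$$a^ky\equiv c+\sum_j\pm\xi_j+\vartheta\pmod{a^k},$$

where $c$ is determined by $\mathcal F$ and $|\vartheta|\le1$. So the event forces $\sum\pm\xi_j$ to lie within distance 2 of $\Xi-c$.

We estimate the probability of this under $\nu_1\times\dots\times\nu_r$, on $\Omega_k$. By Chebyshev's inequality, the sum lies within $\sigma/\sqrt\delta$ of its mean, except with probability $\delta$. Since $\sigma\ge a^\ell$, only $O(\sigma a^{-D}/\sqrt\delta)$ points of $\Xi-c$ lie within distance 2 of this range. The summands are bounded by 1, so by the Berry–Esseen theorem each interval of length 4 has probability $O(1/\sigma)$. The total is at most $\delta+O(a^{-D}/\sqrt\delta)\le2\delta$.

By Pinsker's inequality, returning to the true conditional law costs at most $\delta+Ce_k$ on average. Hence

$$P\{i_{k-\ell}(y)\ge\ell-D\}\ge P(\Omega_k)-3\delta-Ce_k .$$

Sum over $k$ and use (7) and (8). The omitted indices $k<\ell$ contribute at most $\ell$. ∎

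**Lemma 2.** *Let $u$ be real and $\lambda\ge0$, and suppose that $\|ju\|\ge a^{-m-\lambda}$ for all integers $1\le j\le a^m$. Let $V,S,y$ be random points of $\mathbb T_m$, and let $N=a^my\in\{0,\dots,a^m-1\}$. Suppose that $\|S-V-uN\|\le a^{-m}$, and put $e=I(y;V)+I(y;S)$. Then*

$$\Lambda_{\ell-D}(S)\ge\Lambda_D(y)-O(\delta m)-C(e+\lambda+1).$$

*Proof.* We construct a Markov chain. Let $Y_0$ have the law of $S$. For odd $j$, draw $(Y_j,y_j)$ from the law of $(V,y)$ given $S=Y_{j-1}$. For even $j$, draw it from the law of $(S,y)$ given $V=Y_{j-1}$. Then every $y_j$ has the law of $y$, and $Y_j$ has the law of $S$ for even $j$. By the Markov property,

$$I(y_j;Y_0,y_1,\dots,y_{j-1})\le I(y_j;Y_{j-1})\le e. \tag{9}$$

Put $N_j=a^my_j$ and $N_*=\sum_{j=1}^r(-1)^jN_j$. Lemma 1, with initial summand zero, and (5) give

$$H(N_*)\ge H(a^{-m}N_*\bmod1)\ge\Lambda_D(y)-O(\delta m)-C(e+1).$$

Now let $w_h=Y_{hr}-Y_{(h-1)r}$ for $h=1,\dots,r$. These points are identically distributed, and $\|w_1-uN_*\|\le ra^{-m}$. In particular $H(w_1|N_*)\le C$.

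The range of $N_*$ is covered by $r+1$ intervals of length $a^m$. On each of them the values of $uN_*\bmod1$ are $a^{-m-\lambda}$-separated. Therefore $H(N_*|w_1)\le\lambda+C$. By (6) with $s=1$,

$$\Lambda_D(w_1)\ge H(w_1)-O(\delta m)-\ell\ge\Lambda_D(y)-O(\delta m)-C(e+\lambda+1).$$

The Markov property, the chain rule, and (9) also give

$$I(w_h;Y_0,w_1,\dots,w_{h-1})\le I(w_1;Y_0)\le I(N_*;Y_0)+C\le re+C .$$

It remains to apply Lemma 1 a second time, to $Y_{r^2}=Y_0+w_1+\dots+w_r$, which has the law of $S$. ∎

The independence of the bases enters only through the next lemma. Put

$$q(t)=\lfloor t/\log b\rfloor,\qquad u_t=b^{q(t)}/a^t\in(1/b,1].$$

**Lemma 3.** *There are a constant $c_1\ge1$ and a nonnegative function $\lambda(n)=o(n)$, depending only on $a,b$, such that $\|ju_t\|\ge a^{-m-\lambda(n)}$ whenever $m\ge1$, $c_1m\le t\le2n$, and $1\le j\le a^m$.*

*Proof.* We use Ridout's theorem in the form of the two-dimensional $p$-adic subspace theorem [3, Section 7.2]. For a finite set $\mathcal P$ of primes and $\eta>0$, the integer solutions of

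$$|X-Y|\,|Y|\prod_{p\in\mathcal P}|X|_p|Y|_p<\max(|X|,|Y|)^{-\eta}$$

lie on finitely many lines through the origin. The left side does not decrease when $(X,Y)$ is multiplied by a positive integer. Hence, for all distinct positive $X,Y$, it is at least $c(\eta)\max(X,Y)^{-\eta}$ with some $c(\eta)>0$. We take for $\mathcal P$ the primes dividing $ab$.

Let $v_p$ denote the exponent of the prime $p$. The vectors $(v_p(a))_p$ and $(v_p(b)/\log b)_p$ are different, because the bases are independent. Both have scalar product 1 with $(\log p)_p$. So $v_p(a)>v_p(b)/\log b$ for some $p$, and the denominator of $u_t$ grows exponentially in $t$. For a suitable $c_1$ it follows that $ju_t$ is not an integer.

Let $h\le j$ be the integer nearest to $ju_t$. If $h=0$, then $\|ju_t\|>1/b$. Otherwise take $X=jb^{q(t)}$ and $Y=ha^t$. These are distinct and at most $a^{4n}$, and the product over $\mathcal P$ is at most $b^{-q(t)}a^{-t}$. Thus

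$$\|ju_t\|=|X-Y|\,a^{-t}\ge c(\eta)\,a^{-4\eta n}u_t/h\ge b^{-1}c(\eta)\,a^{-4\eta n-m}.$$

Since $\eta$ is arbitrary, the lemma follows. ∎

Now let $x$ be any random point of $[0,1)$. Let $A_{t,m}$ be the block of its $a$-ary digits with indices in $(t,t+m]$. Let $B_{t,m}$ be the block of its $b$-ary digits with indices in $(q(t),q(t+m)]$. When $m$ is fixed we omit it, and write

$$\langle f\rangle=\frac1m\sum_{t=0}^{n-1}f_t .$$

For example, $\langle H(B)\rangle$ is the sum of the entropies of consecutive blocks, averaged over the $m$ ways of placing the cuts. The quantities $i_k(x)$ are defined as above for all $k\ge0$.

**Proposition.** *There is $\varepsilon=\varepsilon(a,b,\delta,\ell)>0$ such that, for all sufficiently large $n$ and every random $x$, some $m\in[\varepsilon n,\delta n]$ has the following two properties.*

*(i) Let $0\le s\le1$, let $\Gamma$ be a set of at most $a^{s\ell}$ words of length $\ell$, and put $g=\sum_{k<n}P\{x_{k+1}\cdots x_{k+\ell}\notin\Gamma\}$. Then*

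$$H(x^{(n)})\le s\,\langle H(B)\rangle+O(\delta n+g).$$

*(ii) Put $g'=\sum_{k<n}P\{i_k(x)<2D\}$. Then*

$$H(x^{(n)})+n\le\langle H(A)\rangle+\langle H(B)\rangle+O(\delta n+g').$$

*Proof.* The relative position of the two grids at scale $a^{-t}$ is described by

$$z_t=u_t\lfloor a^tx\rfloor\bmod1 .$$

This is a function of $x^{(t)}$. Let $Z_{t,m}\in\mathbb T_m$ consist of its first $m$ digits. We have

$$b^{q(t)}x\equiv z_t+u_t\{a^tx\}\pmod1. \tag{10}$$

Hence any two of $A_{t,m},B_{t,m},Z_{t,m}$ leave $O(1)$ possibilities for the third. If $N$ is the integer with digits $A_{t,m}$, then also

$$z_{t+m}\equiv b^{q(t+m)-q(t)}z_t+u_{t+m}N\pmod1 .$$

Let $V_t\in\mathbb T_m$ consist of the first $m$ digits of $b^{q(t+m)-q(t)}z_t\bmod1$. Then

$$\|Z_{t+m,m}-V_t-u_{t+m}N\|\le a^{-m}. \tag{11}$$

*Choice of $m$.* Put $F_{t,m}=H(A_{t,m},B_{t,m})$ and $G_{t,m}=H(A_{t,m}|Z_{t,m})$. By (10),

$$F_{t,m}+F_{t+m,m}-F_{t,2m}=I(A_t,B_t;A_{t+m},B_{t+m})\ge I(A_t;Z_{t+m}\mid Z_t)-O(1).$$

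The variable $Z_{t,2m}$ determines $Z_t$ and leaves $O(1)$ possibilities for $V_t$. Together with $A_t$, it leaves $O(1)$ possibilities for $Z_{t+m}$, by (11). So the chain rule gives

$$G_{t,2m}\le H(A_t\mid Z_t,V_t)+G_{t+m,m}+O(1).$$

Put $f=F+G$ and $e_t=I(A_t;V_t|Z_t)+I(A_t;Z_{t+m}|Z_t)$. The last two estimates show that

$$e_t\le f_{t,m}+f_{t+m,m}-f_{t,2m}+O(1).$$

With $\Phi(m)=m^{-1}\sum_{t<n}f_{t,m}$, it follows that

$$\langle e\rangle\le2\bigl(\Phi(m)-\Phi(2m)\bigr)+O(m+n/m).$$

Let $R\ge1/\delta$ be an integer to be fixed below. Put $\varepsilon=1/(2^{R+1}R)$ and $m_j=2^j\lceil\varepsilon n\rceil$ for $0\le j\le R$. For large $n$ we have $m_j\le n/R$ and $0\le\Phi(m_j)\le4n$. So $\Phi(m)-\Phi(2m)\le4n/R$ for some $m=m_j$ with $j<R$. For this $m$,

$$\langle e\rangle=O(n/R). \tag{12}$$

Below we use without comment that $n/m$ is bounded. We also use that, for $f_t=O(m)$, shifting $t$ by $m$ or dropping $O(m)$ values of $t$ changes $\langle f\rangle$ by $O(m)=O(\delta n)$.

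*The main estimate.* Let $c_1m\le t<n$. By (11) and Lemma 3, Lemma 2 applies conditionally on each value of $Z_t$, with $y=A_t$, $V=V_t$, and $S=Z_{t+m}$. Average over $Z_t$, and then remove the conditioning from the left side by (3). This gives

$$\Lambda_{\ell-2D}(Z_{t+m})\ge\Lambda_D(A_t|Z_t)-O(\delta m)-C(e_t+\lambda(n)+1).$$

Here $C$ does not depend on $R$, so we may fix $R\ge C/\delta$. Summing over $t$ and using (12), we obtain for large $n$

$$\langle\Lambda_{\ell-2D}(Z)\rangle\ge\langle\Lambda_D(A|Z)\rangle-O(\delta n). \tag{13}$$

Since $Z_t$ is a function of $x^{(t)}$, we also have $G_t\ge H(x^{(t+m)})-H(x^{(t)})$. Therefore

$$\langle G\rangle\ge H(x^{(n)})-m. \tag{14}$$

*Proof of (i).* Let $p_k=P\{x_{k+1}\cdots x_{k+\ell}\notin\Gamma\}$. By (6),

$$\langle G\rangle\le s\,\langle\Lambda_D(A|Z)\rangle+O(\delta n+g). \tag{15}$$

Fix $t$ and $k\le m-\ell$. Write $i=i_k(Z_t)$ and $i'=i_k(Z_t|B_t)$. By (10), the pair $(B_t,Z_t^{(k)})$ leaves $O(1)$ possibilities for $A_t^{(k)}$, and the pair $(B_t,A_t^{(k+\ell)})$ leaves $O(1)$ possibilities for $Z_t^{(k+\ell)}$. So, except with probability $p_{t+k}$, the $k$th window of $Z_t$ lies in a set of $O(a^{s\ell})$ words determined by $(B_t,Z_t^{(k)})$. By (4),

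$$E(i'-s\ell)^+\le\ell p_{t+k}+O(1).$$

Pointwise,

$$i-i'\ge\bigl((1-s)\ell-2D\bigr)\mathbf 1\{i\ge\ell-2D\}-(i'-s\ell)^+-(i'-i)^+ .$$

The last term has mean less than 2, by (3). Further,

$$E(i-i')=I(B_t;Z_t^{(k+\ell)})-I(B_t;Z_t^{(k)}).$$

Summing over $k$ and dividing by $\ell$, we get

$$I(B_t;Z_t)\ge(1-s)\Lambda_{\ell-2D}(Z_t)-\sum_{k\le m-\ell}p_{t+k}-O(\delta m).$$

By (10), $H(B_t)=I(B_t;Z_t)+G_t+O(1)$. Now (13) and (15) give

$$s\langle H(B)\rangle\ge(1-s)\,s\,\langle\Lambda_D(A|Z)\rangle+s\langle G\rangle-O(\delta n+g)\ge\langle G\rangle-O(\delta n+g).$$

Together with (14), this proves (i).

*Proof of (ii).* Apply (3) with $U=Z_t$ and $U'=x^{(t)}$. It gives

$$P\{i_k(A_t|Z_t)\ge D\}\ge P\{i_{t+k}(x)\ge2D\}-\delta .$$

Hence $\langle\Lambda_D(A|Z)\rangle\ge n-O(\delta n+g')$. By (13) and (5), the same bound holds for $\langle H(Z)\rangle$. Finally, (10) gives

$$H(A_t)+H(B_t)\ge H(A_t,B_t)=H(Z_t)+G_t+O(1),$$

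and (14) completes the proof. ∎

## 3. Turing Prediction with Sublinear Memory

We first pass from entropy to capital. The device of maximizing over the states is taken from [17, (22)–(23)]. Keep $\delta,\ell,\varepsilon$ as in the Proposition. Call a method *$n$-small* if its memory is at most $\delta\varepsilon n$ during all the rounds counted in $W_J(x,n)$. A method with sublinear memory is $n$-small for all large $n$.

**Lemma 4.** *The following statements hold for all sufficiently large $n$.*

*(i) Let $x$ and $m$ be as in the Proposition, and let $J$ be an $n$-small method in base $b$. Then*

$$E\log W_J(x,n)\le n-\langle H(B)\rangle+O(\delta n).$$

*The same is true in base $a$, with $A$ in place of $B$.*

*(ii) Let $J$ be an $n$-small method in base $b$, let $s,\beta\in[0,1]$, and let $\Gamma$ be a set of at most $a^{s\ell}$ words of length $\ell$. Consider the points $x$ such that $L_J(x,n)\ge\beta$, and $x_{k+1}\cdots x_{k+\ell}\notin\Gamma$ for at most $\delta n$ indices $k<n$. These points have at most $a^{(s(1-\beta)+O(\delta))n}$ different prefixes $x^{(n)}$.*

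*Proof.* On the block $B_t=v$, the capital is multiplied by $b^{|v|}P(v|\omega)$. Here $\omega$ is the state at the start of the block, and $P(\cdot|\omega)$ is a probability distribution. Put $\pi(v)=\max_\omega P(v|\omega)$. For $t+m\le n$ we have $\sum_v\pi(v)\le2^{\delta\varepsilon n}\le a^{\delta m}$. Since divergence is nonnegative, the logarithm of the factor has mean at most

$$m-H(B_t)+\delta m+O(1).$$

Add these bounds over $t\le n-m$ in one residue class modulo $m$. The incomplete blocks at the two ends contribute at most $O(m)$ to $\log W_J$. Averaging over the residue classes proves (i). The argument in base $a$ is the same.

For (ii), choose one point for each prefix, and let $x$ be uniform on the chosen points. Then $H(x^{(n)})$ is the logarithm of the number of prefixes, and $g\le\delta n$. By (i), $\langle H(B)\rangle\le(1-\beta)n+O(\delta n)$. Now apply part (i) of the Proposition. ∎

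Define the *local entropy* $s(x)$ as the infimum of the numbers $s\ge0$ with the following property. For every $\delta>0$ there are arbitrarily large $\ell$ and sets $\Gamma$ of at most $a^{s\ell}$ words of length $\ell$, such that $\{k:x_{k+1}\cdots x_{k+\ell}\notin\Gamma\}$ has upper density less than $\delta$. Always $s(x)\le1$. If the expansion uses only $d$ different digits, then $s(x)\le\log d$.

**Theorem 1.** *Let $a,b$ be multiplicatively independent, and let $J$ be a Turing method in base $b$ with sublinear memory. Then for every $x\in[0,1)$, as $n\to\infty$,*

$$K(x^{(n)})/n\le s(x)\bigl(1-L_J(x,n)\bigr)+o(1).$$

*Proof.* Fix a small rational $\delta$ and put $s=\min(1,s(x)+\delta)$. Choose $\ell\ge\delta^{-2}$ and $\Gamma$ as in the definition of $s(x)$. For large $n$, at most $\delta n$ of the first $n$ windows of $x$ lie outside $\Gamma$. Put

$$\beta=n^{-1}\max\bigl(0,\lfloor\log W_J(x,n)\rfloor\bigr).$$

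If $W_J(x,n)\ge1$, then $x^{(n)}$ is one of the prefixes counted in Lemma 4(ii). Otherwise the same is true with $J$ replaced by the method that always makes equal stakes.

The list of these prefixes is computable from $n$, $\beta n$, and a fixed amount of further information. Indeed, the conditions involve only $n+\ell$ digits in base $a$ and $q(n)$ digits in base $b$. Describing $x^{(n)}$ by its position in the list, we get

$$K(x^{(n)})\le\bigl(s(x)(1-\beta)+O(\delta)\bigr)n+O(\log n)$$

for all large $n$. Since $\beta\ge L_J(x,n)-1/n$ and $\delta$ is arbitrarily small, the theorem follows. ∎

Equality can occur at any efficiency $\beta\in(0,1)$. Take $a=3$, $b=2$, and $n_{i+1}=2^{n_i}$ with $n_1$ large. Let the ternary digits of $x$ be zero on the intervals $(n_i,\beta n_{i+1}]$, and let them be independent and equal to 0 or 2 with equal probabilities elsewhere.

After $t=n_i^2$ binary digits, the number $\{2^tx\}$ is extremely close to a fraction with denominator $3^{n_i}$. The next $2n_i$ binary digits identify this fraction. The method stores it and follows its binary expansion, staking the share $1-1/t$ on the predicted digit in round $t$, until the first error or the next stage. At other times it makes equal stakes. Its memory is $O(\sqrt t)$.

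Along $n=n_{i+1}$ we have $L_J(x,n)\ge\beta-o(1)$, and almost surely $K(x^{(n)})/n\to(1-\beta)\log_32$. Since $s(x)\le\log_32$, inequality (2) is asymptotically an equality along this sequence.

We write $DH$ for Hausdorff dimension. For $s,\beta\in[0,1]$, let

$$M(s,\beta)=\Bigl\{x:\ s(x)\le s,\ \ \sup_J\limsup_{n\to\infty}L_J(x,n)\ge\beta\Bigr\},$$

where $J$ ranges over the Turing methods in base $b$ with sublinear memory.

**Theorem 2.** *If $a,b$ are multiplicatively independent, then $DH(M(s,\beta))\le s(1-\beta)$.*

*Proof.* By Theorem 1, $\liminf K(x^{(n)})/n\le s(1-\beta)$ on this set. By [16], the set of $x$ with $\liminf K(x^{(n)})/n\le\gamma$ has dimension $\gamma$, for $\gamma\in[0,1]$. ∎

## 4. The Efficiency of Prediction for Random Processes

We identify a random process of $a$-ary digits with a probability measure $\mu$ on $[0,1)$, and write $\mu(x^{(n)})$ for the probability of a prefix. In this section the methods need not be computable.

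**Theorem 3.** *Let $a,b$ be multiplicatively independent. Let the $a$-ary digits of $x$ form a stationary ergodic process with entropy $h>0$.*

*(i) For every $\beta>0$ there is $\eta>0$ such that every method $J$ in base $b$ with $\limsup M(t)/t<\eta$ satisfies*

$$\limsup_{n\to\infty}L_J(x,n)\le\beta\quad\text{with probability }1.$$

*In particular, a method with sublinear memory has $\limsup L_J(x,n)\le0$ with probability 1.*

*(ii) There is a Turing method in base $b$ with linear memory, not depending on the process, for which $\liminf L_J(x,n)\ge1-h$ with probability 1.*

*Proof.* (i) We may assume $\beta\le1$. Take a small $\delta$ and put $s=\min(1,h+\delta)$. By the Shannon–McMillan–Breiman theorem [2], there are $\ell\ge\delta^{-2}$ and a set $\Gamma$ of at most $a^{s\ell}$ words of length $\ell$ with total probability greater than $1-\delta$. The same theorem and the ergodic theorem show that, with probability 1, two conditions hold for all large $n$: at most $\delta n$ of the first $n$ windows lie outside $\Gamma$, and $\mu(x^{(n)})\le a^{-(h-\delta)n}$.

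Take $\eta=\delta\varepsilon\log b$. Then $J$ is $n$-small for large $n$. By Lemma 4(ii), the probability that both conditions hold and $L_J(x,n)\ge\beta$ is at most

$$a^{(s(1-\beta)-h+O(\delta))n}\le a^{(-h\beta+O(\delta))n}.$$

This is summable when $\delta$ is small compared with $h\beta$. The Borel–Cantelli lemma proves (i).

(ii) Let $\rho$ be Ryabko's mixture of Markov measures. It is positive and computable, and $-n^{-1}\log\rho(x^{(n)})\to h$ with probability 1 [17, Theorem 4].

For a word $v$ of length $n$, let $Q_v$ be the uniform distribution on the arc of $\mathbb R/\mathbb Z$ that has length $\min(1,(2b+1)a^{-n})$ and the same center as the interval of $v$. Put

$$Q=\sum_{n\ge1}\frac1{n(n+1)}\sum_{|v|=n}\rho(v)\,Q_v .$$

The $b$-ary interval of rank $q(n)$ containing $x$ has length between $a^{-n}$ and $ba^{-n}$. It therefore lies in the arc of $x^{(n)}$, and its $Q$-measure is at least $\rho(x^{(n)})/((2b+1)n(n+1))$.

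Staking according to the conditional probabilities of $Q$ thus gives $\liminf L_J\ge1-h$. These probabilities are positive and computable. Replacing them by rational ones with summable relative errors changes the capital by a bounded factor. The method stores only the digits it has read. ∎

Thus, for $0<h<1$, the memory needed for effective prediction in base $b$ is of exactly linear order, and Theorem 1 does not extend to linear memory.

The numbers with this behavior are as numerous as Ryabko's dimension formula allows. For $\alpha\in[0,1)$, consider the $x$ with the following two properties:

- The supremum of $\limsup L_J(x,n)$ over finite automata with rational stakes in base $a$ is at least $\alpha$.
- In every base independent of $a$, every Turing method with sublinear memory has $\limsup L_J(x,n)\le0$.

This set has Hausdorff dimension $1-\alpha$. The upper bound follows from (1) and [16]. For the lower bound, take a Bernoulli process of entropy $1-\alpha$. Constant stakes give the first property almost surely. Theorem 3 gives the second, since there are countably many bases and Turing methods. A set of probability 1 for this process has dimension at least $1-\alpha$ [2].

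We now drop stationarity, and allow sublinear memory in both bases. Let $\mu$ be any Borel probability measure on $[0,1)$. Call $x$ *steady* for $\mu$ if for every $\eta>0$ there is $\ell$ such that

$$\{k:\ \mu(x^{(k+\ell)})>\eta\,\mu(x^{(k)})\}$$

has upper density less than $\eta$. The same then holds for all larger $\ell$. For example, almost every point is steady if all conditional probabilities of single digits are at most some constant less than 1.

**Theorem 4.** *Let $a,b$ be multiplicatively independent. Let $J$ and $J'$ be methods with sublinear memory in bases $a$ and $b$, respectively. Then for $\mu$-almost every $x$ that is steady for $\mu$,*

$$L_J(x,n)+L_{J'}(x,n)\le1+n^{-1}\log\mu(x^{(n)})+o(1).$$

*Proof.* Fix a small rational $\delta$, an integer $\ell\ge\delta^{-2}$, and a multiple $\gamma\in[0,2]$ of $\delta$. Write $i^\mu_k=\log\bigl(\mu(x^{(k)})/\mu(x^{(k+\ell)})\bigr)$. Let $E_n$ be the set of $x$ for which

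$$\mu(x^{(n)})\le a^{-\gamma n},\qquad\#\{k<n:i_k^\mu<3D\}\le\delta n,\qquad L_J+L_{J'}>1-\gamma+c_2\delta .$$

Here $c_2$ is a large constant depending only on $a,b$. We claim that $\mu(E_n)<n^{-2}$ for large $n$.

Suppose not, and let $\nu$ be $\mu$ conditioned on $E_n$. Under $\nu$,

$$H(x^{(n)})\ge\gamma n-2\log n .$$

The divergence of $\nu$ from $\mu$ is at most $2\log n$. By telescoping,

$$\sum_{k<n}E_\nu(i^\mu_k-i^\nu_k)\le2\ell\log n .$$

As in (3), $E_\nu(i_k^\nu-i_k^\mu)^+<2$. Hence $\sum_{k<n}E_\nu(i_k^\mu-i_k^\nu)^+\le3n$ for large $n$. Markov's inequality now gives

$$g'=\sum_{k<n}\nu\{i_k^\nu<2D\}\le\delta n+3n/D=4\delta n .$$

Apply part (ii) of the Proposition and Lemma 4(i) to $\nu$. They give

$$E_\nu(L_J+L_{J'})\le2-n^{-1}\bigl(\langle H(A)\rangle+\langle H(B)\rangle\bigr)+O(\delta)\le1-\gamma+O(\delta).$$

For large $c_2$ this contradicts the definition of $E_n$, and the claim is proved.

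By the Borel–Cantelli lemma, almost every $x$ lies in only finitely many $E_n$, for each of the countably many triples $(\delta,\ell,\gamma)$. Also $\mu(x^{(n)})\ge a^{-2n}$ for all large $n$, almost surely.

If such an $x$ is steady, then for each $\delta$ there is $\ell$ for which the second condition defining $E_n$ holds for all large $n$. Let $\gamma$ be the largest multiple of $\delta$ not exceeding $-n^{-1}\log\mu(x^{(n)})$. Then the first condition holds too, so the third fails for large $n$. Since $\delta$ is arbitrarily small, the theorem follows. ∎

Both hypotheses are needed in some form. With linear memory, each of the two methods can attain efficiency $1-h$ on an ergodic process. Without steadiness, both can attain efficiency 1 when $\mu$ is concentrated at $x=0$.
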